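\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Volatility and the Self-Enforcing Exit of Carbon Emissive Firms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study countries that share the damages from carbon emissions and decide when to close their own plants. There are $N$ plants of equal size, closures are irreversible, production is a geometric Brownian motion, and damages are a power of production. Countries move frequently and simultaneously. They may pay each other up to a cap, but cannot commit to anything. Without volatility, and barring ties, all subgame-perfect equilibria have the same outcome: nobody pays, everybody free rides, and in a large market the cost exceeds the first best by a fixed fraction. With any positive volatility, under a heterogeneity condition on the plants and for a large enough cap, we construct equilibria whose cost in the limit of frequent moves is at most $1+C/N$ times the first best. Damage shares and ownership may be asymmetric. When damages are shared equally and heterogeneous plants are assigned to countries at random, the same bound holds with high probability without any payment.
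\end{abstract}

\noindent{\bf keywords}: stochastic game, stopping times, subgame perfection, war of attrition, pollution control.

\medskip
\noindent{\bf AMS}: 60G40, 91A15, 91A55, 91B76.

\tableofcontents

\section{Introduction}

In 2020 Germany decided to pay its lignite operators 4.35 billion euros to close their plants, and wrote the terms into a contract. In 2021 a group of rich countries pledged 8.5 billion dollars to help South Africa leave coal. Both arrangements exchange money for closures, but only the first can be enforced in court. Between sovereign states, the owner of a plant may take the money and keep producing, and the donor may wait for the closure and then keep the money.

\citet{APT} compute what a regulator must pay its own firms to exit. They then consider two countries with one firm each, which choose their exit times once and for all. Each country wants to exit second, and the game can have two Nash equilibria. They conclude that an orderly phase-out is unlikely without payments between countries, and leave the study of such payments open.

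We ask whether countries can reach an efficient phase-out when neither closures nor payments can be enforced. There is a strong reason to expect that they cannot. Nobody pays for the last closure after it has happened, and a payment made in advance does not bind the owner. The last plant therefore closes when it suits its owner. This seems to leave no reward for closing the previous plant early, and so on. With finitely many plants, cooperation threatens to unravel from the end. We show that this argument is correct in a deterministic market, and that arbitrarily small volatility can reverse its conclusion.

\medskip
\noindent{\bf Results} We keep the production process and the damage function of \citet{APT}. We allow $n$ countries with arbitrary damage shares, and $N$ plants of equal size with arbitrary owners and unit profits in a fixed positive interval. Decisions are taken at dates $h$ apart, with $h$ small. First, when volatility is zero and there are no ties, the subgame-perfect outcome is unique, even with mixed strategies, public randomization and bounded payments (Theorem~\ref{thm:det}). Each country ignores the damage it causes abroad. Second, when volatility is positive, the plants are heterogeneous in the sense of Definition~\ref{def:div} and the cap on payments is large enough, there are equilibria whose cost as $h\to0$ is within a factor $1+C/N$ of the first best (Theorem~\ref{thm:main}). All countries strictly prefer them to free riding. Third, if damages are shared equally, unit profits are spread out and owners are drawn at random, then with high probability no payment is needed (Theorem~\ref{thm:nopay}).

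\medskip
\noindent{\bf Related literature} Self-enforcing environmental agreements go back to \citet{Barrett}. Cooperation with irreversible actions is studied by \citet{MM}, \citet{Gale}, \citet{LT} and \citet{Matthews}, in deterministic models where contributions are divisible, so that something can always be held back for later. With uncertainty and divisible contributions, \citet{FRS} study open-loop equilibria and \citet{Kwon} studies Markov equilibria. Both find free riding. We are not aware of an earlier result in which public Brownian shocks turn a game of finitely many irreversible contributions, with a unique and inefficient outcome, into one with nearly efficient equilibria.

Theorem~\ref{thm:det} follows the backward induction method of \citet{GN}, \citet{Whinston} and \citet{BS}. The closest work to Theorem~\ref{thm:main} concerns two-player wars of attrition. \citet{Murto} shows that enough uncertainty can make the stronger firm exit first; see also \citet{GKK} and \citet{DGM}. We need such a reversal for arbitrarily small volatility and arbitrarily large asymmetry, and we prove it in Lemma~\ref{lem:seed}.

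Our construction also uses four known ideas. Multiple equilibria at the end of a game can support cooperation earlier \citep{BK}. A small departure from a private optimum has a second-order cost and a first-order benefit to others \citep{Conlon,KK}. Voluntary payments pool incentive constraints \citep{Levin,GK}. Minimizers of a potential are Nash equilibria \citep{MS}.

\medskip
\noindent{\bf Roadmap} Section~\ref{sec:det} presents the game and solves it when volatility is zero. Section~\ref{sec:vol} treats positive volatility. Section~\ref{sec:app} gives orders of magnitude for crude oil. All proofs are in the Appendix.

\section{The case of a deterministic market}\label{sec:det}

\subsection{Model}

We describe the model for any volatility $\sigma\ge0$. Potential production follows
$$\dd X_t=\mu X_t\dd t+\sigma X_t\dd W_t,\qquad X_0=x_0>0 .$$
There are $N$ plants, each producing $X_t/N$ until it closes. Plant $p$ has unit profit $\pi_p\in[\pi_-,\pi_+]$, where $\pi_->0$, and belongs to country $o(p)\in\{1,\dots,n\}$, where $n\ge2$. When $K_t$ plants are open, the damage rate is $\ell(K_tX_t/N)^\gamma$. Country $i$ bears a share $\theta_i>0$ of it, and $\sum_i\theta_i=1$. Throughout,
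\begin{equation}\label{eq:standing}
\ell>0,\qquad\gamma\ge2,\qquad 0<\mu<\rho<\gamma\mu+\tfrac12\sigma^2\gamma(\gamma-1),
\end{equation}
where $\rho$ is the discount rate. Put $r:=\rho-\mu$. As in \citet{APT}, a country that closes a plant loses its future profits and also compensates the firm for them. Closing $p$ at time $t$ thus costs $2\pi_pX_t/(rN)$. The factor $2$ plays no role, since it can be absorbed in $\ell$.

At each date $t\in\{0,h,2h,\dots\}$, events occur in the following order.
\begin{enumerate}
\item Countries observe $X_t$ and an independent public signal, uniform on $[0,1]$.
\item They simultaneously choose which of their open plants to close.
\item Having seen the closures, they simultaneously make nonnegative payments to each other. Each pays at most $2\bar YX_t/(rN)$ in total, where $\bar Y\in[0,\infty)$ is the \emph{cap}.
\end{enumerate}
Strategies may be mixed and may depend on the whole history. Each country minimizes its expected discounted cost. By \emph{equilibrium} we always mean subgame-perfect equilibrium.

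We take $X$ as numeraire. From now on $\E$ refers to the measure with density process $e^{-\mu t}X_t/x_0$. Let $\nu:=(\gamma-1)(\mu+\sigma^2/2)$ and $\varsigma:=(\gamma-1)\sigma$. By \eqref{eq:standing}, the positive root $\alpha$ of $\nu\alpha+\varsigma^2\alpha^2/2=r$ lies in $(0,1)$. Define
$$
\zeta:=1+\frac{\alpha\varsigma^2}{2r},\qquad
S_t:=\frac{\ell}{2\zeta}\Big(\frac{X_t}{N}\Big)^{\gamma-1},\qquad
\D(\tau):=\int_0^\tau r\zeta e^{-rt}S_t\dd t,\qquad
\Delta_k:=k^\gamma-(k-1)^\gamma .
$$
Then $\log S$ is a Brownian motion with drift $\nu$ and volatility $\varsigma$. We write $s_0:=S_0$. Let $\tau_p$ be the closure date of plant $p$, and let $\tau_{(1)}\ge\dots\ge\tau_{(N)}$ be these dates in decreasing order. In units of $2x_0/(rN)$, the cost of country $i$ before payments is
\begin{equation}\label{eq:cost}
\E\Big[\sum_{p:\,o(p)=i}\pi_pe^{-r\tau_p}+\theta_i\sum_{k=1}^N\Delta_k\D(\tau_{(k)})\Big].
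\end{equation}
In these units payments are discounted at rate $r$ and capped by $\bar Y$.

We call $n,(\theta_i),\mu,\sigma,\rho,\gamma,\ell,x_0,\pi_-,\pi_+$ the \emph{parameters}. A \emph{market} consists of $N$, the unit profits and the owners.

\subsection{Free riding and the first best}

The \emph{index} of plant $p$ is $c_p:=\pi_p/\theta_{o(p)}$. It measures how reluctant the owner is to close it. We label the plants so that $c_1\ge\dots\ge c_N$. The \emph{rank} of $p$ in a set $O$ of open plants is $k(p):=\#\{q\in O:q\le p\}$.

Lemma~\ref{lem:one} provides constants $\omega_h$, with $\omega_h\to1$ as $h\to0$. We say that $p$ is \emph{due} when $S_t\Delta_{k(p)}\ge\omega_hc_p$. Under \emph{free riding}, each country closes its due plants at every date and never pays. Let $V^h(O,s)\in\R^n$ be the resulting cost vector when the open set is $O$ and the current level of $S$ is $s$.

The limiting costs are built from
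$$
\Xi_k(\pi,y;s):=\pi\min(1,s/y)^\alpha+\frac{\alpha\Delta_k}{1-\alpha}\big(y^{1-\alpha}s^\alpha-s\big)^+,
\qquad F_k(\pi;s):=\Xi_k(\pi,\pi/\Delta_k;s).
$$
Here $\Xi_k$ is the social cost attached to the $k$-th last closure, if the plant has unit profit $\pi$ and closes when $S$ reaches $y$. Finally, put $\Psi(u):=(1-\alpha)u^{-\alpha}+\alpha u^{1-\alpha}$. This function decreases on $(0,1]$, increases on $[1,\infty)$, and equals $1$ at $1$.

\begin{Proposition}\label{prop:bench}
$\mathrm{(i)}$ Free riding is an equilibrium. As $(h,s')\to(0,s)$, $V^h(O,s')$ converges to a vector $V(O,s)$, and
$\sum_iV_i(O,s)=\sum_{p\in O}\Xi_{k(p)}(\pi_p,c_p/\Delta_{k(p)};s)$.

\noindent$\mathrm{(ii)}$ Let $\pi^{(1)}\ge\dots\ge\pi^{(N)}$ be the ordered unit profits. As $h\to0$, the least feasible total cost converges to the \emph{first best} $J^*:=\sum_kF_k(\pi^{(k)};s_0)$.

\noindent$\mathrm{(iii)}$ Write $V^0:=V(\{1,\dots,N\},s_0)$. There is a constant $C$, depending only on the parameters, such that for $N\ge C$,
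$$N/C\le J^*\le CN\qquad\text{and}\qquad \sum_iV_i^0\ge(1+1/C)J^* .$$
If $\gamma\ell x_0^{\gamma-1}\le2\pi_-$, then $\sum_iV^0_i\ge\Psi(1/\max_i\theta_i)\,J^*$ for every $N$.
\end{Proposition}

With $K$ plants open, the planner closes the least profitable plant $p$ when $S\Delta_K$ reaches $\pi_p$. Under free riding nothing closes until $S\Delta_K$ reaches the smallest index.

\subsection{Main result}

\begin{Theorem}[Unravelling]\label{thm:det}
Let $\sigma=0$, and fix a market in which plants with different owners have different indices. There is $h_0>0$ such that the following hold for every $h<h_0$, every cap $\bar Y$, and every $x_0$ outside a countable set that depends on $h$.

\noindent$\mathrm{(i)}$ In every equilibrium, almost surely no payment is made.

\noindent$\mathrm{(ii)}$ In every equilibrium, the closure dates are almost surely those of free riding, up to a permutation of identical plants of the same country.
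\end{Theorem}

The proof is in Section~\ref{app:det}. The countable set excludes exact indifference between two consecutive dates. By Proposition~\ref{prop:bench}, the relative loss does not vanish as the number of plants grows.

\section{The case of a volatile market}\label{sec:vol}

\subsection{The setting with payments}

\begin{Definition}\label{def:div}
A market is \emph{$(\eta,M)$-diverse} if $N>M$ and, for each $p\le M$, some plant $a$ with $o(a)\ne o(p)$ satisfies $(1+\eta)c_a\le c_p$.
\end{Definition}

For example, suppose that unit profits depend only on the country and that the indices are not all equal. Then the market is $(\eta,M)$-diverse with $1+\eta=c_1/c_N$, as soon as every country has $M$ plants. The condition also holds if two different countries each have a plant with index at most $c_M/(1+\eta)$. It fails when all indices are equal.

\begin{Theorem}[Self-enforcing phase-out]\label{thm:main}
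Let $\sigma>0$ and $\eta>0$. There are constants $M$ and $C$, depending only on $\eta$ and the parameters, with the following property. For every $(\eta,M)$-diverse market and every large enough cap $\bar Y$, there are equilibria, one for each small enough $h$, whose cost vectors converge as $h\to0$ to a vector $J$ such that

\noindent$\mathrm{(i)}$ $J_i<V^0_i$ for every country $i$;

\noindent$\mathrm{(ii)}$ $\displaystyle\sum_iJ_i\le\Big(1+\frac CN\Big)J^*$.
\end{Theorem}

The proof is in Section~\ref{app:main}. If $\mu<\rho<\gamma\mu$, condition \eqref{eq:standing} holds for every $\sigma\ge0$, so Theorems~\ref{thm:det} and~\ref{thm:main} compare economies that differ only in their volatility.

The equilibrium sets aside a reserve of at most $M$ plants, namely the plants with the highest indices and one plant $a$ with a lower index. In the limit $h\to0$ it has three phases.

\begin{itemize}
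\item[(1)] The plants outside the reserve close in increasing order of unit profit. Each follows the planner's rule $S\Delta_K\ge\pi_p$, where $K$ counts all open plants. Payments follow each closure. A missed closure or payment triggers free riding.
\item[(2)] Some reserve plants close slightly before they are due. Closing at logarithmic distance $w$ from the threshold costs the owner $O(w^2)$ and gives every other country a gain of order $w$. Together these closures are worth more than a whole plant. This surplus enforces the last closures of phase (1), whose own surplus enforces the earlier ones.
\item[(3)] Plant $a$ is overdue but still open. Its owner holds out until another country closes a reserve plant $b$ slightly early. Then $a$ closes and free riding takes over. This concession enforces the last closure of phase (2).
\end{itemize}

Nothing after phase (3) can reward or punish, so this phase must be an equilibrium by itself. This is where volatility enters. When $\sigma=0$, there is a last date at which the owner of $b$ might concede. On that date the owner of $a$ has nothing left to wait for and closes, so there is no reason to concede. When $\sigma>0$, production may fall back and no date is known to be the last. The owner of $a$ is then playing for a first-order prize and the owner of $b$ for a second-order one. We show that the former can hold out, however low its index is.

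\subsection{The setting without payments}

\begin{Theorem}[No payments]\label{thm:nopay}
Let $\sigma>0$, $\theta_i=1/n$ for all $i$, and $\eta,\varepsilon>0$. There are constants $M$ and $C$, depending only on $\eta$, $\varepsilon$ and the parameters, with the following property. Fix $N\ge2M$ and unit profits $\pi_1\ge\dots\ge\pi_N$ such that $\pi_M\ge(1+\eta)\pi_{N-M+1}$. Before the game starts, draw the owners independently and uniformly. Then, with probability at least $1-\varepsilon$, the conclusion of Theorem~\ref{thm:main} holds with $\bar Y=0$.
\end{Theorem}

The proof is in Section~\ref{app:nopay}.

\begin{Remark}
$\mathrm{(i)}$ The equilibria are exact, but the limits are taken in a fixed order. How small $h$ must be, and how large $\bar Y$, may depend on the market. The constants $M$ and $C$ do not.

\noindent$\mathrm{(ii)}$ Our proof gives a large $M$, which tends to infinity as $\sigma\to0$. We make no claim of near-efficiency for a small number of plants.

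\noindent$\mathrm{(iii)}$ Free riding remains an equilibrium when $\sigma>0$. The theorems show that a nearly efficient agreement can be sustained. They do not predict that it will be chosen.
\end{Remark}

\section{Economic application}\label{sec:app}

We use the crude oil values $\mu=2\%$, $\sigma=8\%$, $\gamma=4$ and $\rho=3\%$ of \citet{APT}, which give $\alpha\approx0.136$. We take equal damage shares, let $h\to0$, and start from a level with $\gamma\ell x_0^{\gamma-1}\le2\pi_-$.

Free riding then multiplies the production threshold of every plant by $n^{1/(\gamma-1)}$. Under the original probability, it delays every closure by $\log n/((\gamma-1)(\mu-\sigma^2/2))$ years on average. By Proposition~\ref{prop:bench}, it raises the total cost by a factor of at least $\Psi(n)$.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
Countries & Threshold ratio & Mean delay (years) & Excess cost, at least\\\hline
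2 & 1.26 & 14 & 3\%\\
5 & 1.71 & 32 & 24\%\\
10 & 2.15 & 46 & 62\%
\end{tabular}
\caption{Free riding compared with the first best.}
\end{table}

These figures do not depend on $N$. In a diverse market, Theorem~\ref{thm:main} reduces the excess cost to $O(1/N)$. The payments that achieve this are made after each closure. They require no escrow and no court.

\section{Conclusion}

When countries own finitely many polluting plants, the scope for cooperation depends on what happens near the last closure. In a deterministic market without ties, the end of the game is determined and free riding follows, whether or not payments are allowed. In a volatile and diverse market, a bounded reserve of plants supports a nearly efficient phase-out of all the others. We have not determined the smallest such reserve, nor treated plants of unequal size or privately known profits.

\appendix
\section{Appendix}

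The letter $C$ denotes positive constants that may change from line to line. They depend only on the parameters and on $\eta$, unless we say otherwise. The vector $\1_i$ is the $i$-th unit vector of $\R^n$. A plant is \emph{foreign} to $i$ if $i$ does not own it.

All the strategy profiles we construct have bounded continuation costs, and stage costs are bounded below. Such a profile is an equilibrium if no one-stage deviation is profitable. Indeed, one iterates the one-stage inequality up to a date $T$ and lets $T\to\infty$.

\subsection{A stopping problem and the proof of Proposition~\ref{prop:bench}}

Put $\kappa_h:=1-e^{-rh}$, and define $\kappa_h'$ by $\E\D(h)=\kappa_h'S_0$. Then $\kappa_h=rh+o(h)$ and $\kappa_h'=\zeta rh+o(h)$. Let $T^h(y)$ be the first decision date at which $S\ge y$.

\begin{Lemma}\label{lem:one}
$\mathrm{(i)}$ Let $(h,S_0,y')\to(0,s,y)$ with $s\ge0$ and $y>0$. Then
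$$\E e^{-rT^h(y')}\to\min(1,s/y)^\alpha,\qquad
\E\D(T^h(y'))\to\frac{\alpha}{1-\alpha}\big(y^{1-\alpha}s^\alpha-s\big)^+ .$$
$\mathrm{(ii)}$ There are $\omega_h\to1$ such that, for all $c,\Delta>0$, the date $T^h(\omega_hc/\Delta)$ minimizes $\E[ce^{-r\tau}+\Delta\D(\tau)]$ over possibly randomized stopping dates. If $\sigma=0$, then $\omega_h=\kappa_h/\kappa_h'$, and the minimizer is unique unless $S_t\Delta=\omega_hc$ at some date.
\end{Lemma}

\begin{proof}
(i) Almost surely $T^h(y')$ tends to the continuous hitting time of $[y,\infty)$, which is infinite if $s=0$. Also $\E\D(T^h(y'))=\kappa_h'\E\sum_{t<T^h(y')}e^{-rt}S_t$, and $S_t<y'$ in this sum. Dominated convergence therefore applies. The limits are computed from the martingales $e^{-rt}S_t^\alpha$ and $\D(t)-\frac{\alpha}{1-\alpha}e^{-rt}S_t$.

(ii) By scaling, take $c=\Delta=1$. The value is an infimum of nondecreasing affine functions of $S_0$, so it is concave and nondecreasing. By the Bellman equation it is below $1$ for small $S_0$ and equal to $1$ for large $S_0$. The stopping region is thus a half-line $[\omega_h,\infty)$, and its first entry time is optimal. From $s<1$, the limiting cost of a threshold $y$ is $(s^\alpha\Psi(\max(y,s))-\alpha s)/(1-\alpha)$. Its unique minimizer is $y=1$, and its damage part tends to infinity with $y$. Hence $\omega_h\to1$. If $\sigma=0$, waiting at date $t$ adds $e^{-rt}(\kappa_h'S_t-\kappa_h)$ to the cost, and $S$ is increasing. This gives the last assertion.
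\end{proof}

Under free riding, plants close in decreasing order of their labels, possibly several at once. Each keeps its rank until it closes, so $p$ closes at $\tau_p^*:=T^h(\omega_hc_p/\Delta_{k(p)})$.

\begin{Lemma}\label{lem:fr}
Fix $O$, $s$ and a country $i$.

\noindent$\mathrm{(i)}$ Let $(\tau_p)_{p\in O}$ be stopping dates with $\tau_p\ge\tau_p^*$ for every foreign plant. Then the cost \eqref{eq:cost} of $i$ is at least $V_i^h(O,s)$.

\noindent$\mathrm{(ii)}$ If, in addition, $i$ closes a plant at once, the excess over $V^h_i(O,s)$ is at least $\theta_i$ times the loss from stopping at once in Lemma~\ref{lem:one}$\mathrm{(ii)}$, with $c=\min_{p\in O}c_p$ and $\Delta=\Delta_{|O|}$.

\noindent$\mathrm{(iii)}$ For every $p\in O$, $V^h_i(O\setminus p,s)\le V^h_i(O,s)$.
\end{Lemma}

\begin{proof}
Replacing the foreign dates by $\tau_p^*$ can only lower the cost of $i$. After this replacement, that cost divided by $\theta_i$ differs by a constant from
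$$\Phi(\tau):=\E\Big[\sum_{p\in O}c_pe^{-r\tau_p}+\sum_k\Delta_k\D(\tau_{(k)})\Big].$$
The order statistics $\tau_{(k)}$ are stopping dates. The rearrangement inequality and Lemma~\ref{lem:one} give
\begin{equation}\label{eq:pot}
\Phi(\tau)\ge\sum_{p\in O}\E\big[c_pe^{-r\tau_{(k(p))}}+\Delta_{k(p)}\D(\tau_{(k(p))})\big]\ge\Phi(\tau^*).
\end{equation}
This proves (i). In case (ii), $\tau_{(|O|)}=0$ in the middle term. For (iii), removing $p$ weakly lowers the rank of each other plant, which postpones its closure cost. It also weakly lowers the index found at each rank, which advances each $\tau^*_{(k)}$ and reduces damages.
\end{proof}

Ranks can only fall over time. So, whatever $i$ does, opponents who free ride close no earlier than at $\tau^*_p$. The same holds if they close nothing now and free ride from the next date on. We use this whenever we apply Lemma~\ref{lem:fr} to a deviation.

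We also need three properties of $F_k(\pi;s)=\min_y\Xi_k(\pi,y;s)$.
\begin{itemize}
\item[(F1)] $0\le F_k(\pi;s)\le\pi$, and $F_k$ is nondecreasing and $1$-Lipschitz in $\pi$.
\item[(F2)] When given profits are assigned to given ranks, the sum of the $F_k$ is smallest if profits decrease with the rank. Indeed, $F$ is a minimum of linear functions of $(\pi,\Delta_k)$. It is therefore concave and positively homogeneous in these two variables, hence supermodular.
\item[(F3)] If $s\Delta_k\le\pi$ and $u\ge1$, then
$(1-\alpha)\,\Xi_k(\pi,u\pi/\Delta_k;s)=\pi^{1-\alpha}(s\Delta_k)^\alpha\Psi(u)-\alpha s\Delta_k$.
In particular, if $s\Delta_k\le\pi_p$, then $\Xi_k(\pi_p,c_p/\Delta_k;s)-F_k(\pi_p;s)\ge(s\Delta_k)^\alpha/C$.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
Part (i) follows from Lemmas~\ref{lem:one} and~\ref{lem:fr}. Part (ii) follows from \eqref{eq:pot}, with profits in place of indices. For (iii), note that $s_0\Delta_k$ is comparable to $(k/N)^{\gamma-1}$. The ranks $k\ge N/2$ give $J^*\ge N/C$, and (F1) gives $J^*\le CN$. By (F2),
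$$\sum_iV^0_i-J^*\ge\sum_k\big[\Xi_k(\pi_k,c_k/\Delta_k;s_0)-F_k(\pi_k;s_0)\big].$$
Every term is nonnegative. By (F3), those with $s_0\Delta_k\le\pi_-$ add up to at least $N/C$. Finally, $\gamma\ell x_0^{\gamma-1}\le2\pi_-$ implies $s_0\Delta_N\le\pi_-$. The last assertion then follows from (F2) and the identity in (F3).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}

Put $\hat S:=S/\omega_h$. We exclude the countably many $x_0$ for which $\hat S_t\Delta_k=c_p$ for some $t,k,p$. Before payments, the cost of $i$ divided by $\theta_i\kappa_h$ is the discounted sum of the flows
$$\sum_{\text{closed plants $p$ of $i$}}c_p+\hat S_tK_t^\gamma .$$
We show by backward induction that every equilibrium continuation is free riding.

\medskip\noindent\emph{Step 1: late dates.} Suppose that no plant is open. Each country can guarantee a nonpositive cost by never paying, and costs sum to zero. All continuation costs are therefore zero, and nobody pays.

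Choose a date $T$ with $\min_i\theta_i\kappa_h'S_T>N\pi_++n\bar Y/\kappa_h$. We claim that all open plants close at once at any date $t\ge T$, and argue by induction on their number. Let $K$ be the number of plants that the opponents of $i$ leave open. If $i$ closes all its plants and never pays, the induction hypothesis bounds its cost by $N\pi_++\theta_i\kappa_h'S_tK^\gamma$. If it leaves one open, its cost is at least $\theta_i\kappa_h'S_t(K+1)^\gamma-n\bar Y/\kappa_h$, which is larger. The claim follows.

Now fix a date $t$, and assume that every continuation from $t+h$ is free riding. Payments at $t$ do not affect continuation costs, so none is made. It remains to determine the closures at $t$, given the public signal. We may relabel identical plants of a country so that it closes those with larger labels first. Choose $\chi>1$ such that any two distinct indices differ by a factor of at least $\chi^3$. Call $p$ \emph{remote} if $c_p>\chi^2\hat S_t\Delta_{k(p)}$. The remote plants occupy the first ranks.

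\medskip\noindent\emph{Step 2: no remote plant closes.} Otherwise, let $p$ be the remote plant with the smallest label that closes with positive probability. Put $k:=k(p)$ and $i:=o(p)$. Fix actions in the equilibrium support under which $p$ closes, and let $O'$ be the set left open. We compare this with the outcome $O'\cup\{p\}$, in which $i$ keeps $p$. There $p$ has rank $k$, and all plants of higher rank have index at most $c_p/\chi^3$.

Consider a date $t'>t$. Let $K$ and $K'$ be the numbers of plants left open at $t'$ by free riding from $O'$ and from $O'\cup\{p\}$. If $p$ has closed by $t'$, the two open sets coincide and so do the flows. Otherwise the second open set consists of $p$ and a subset of the first, and $K'\in\{K,K+1\}$.
\begin{itemize}
\item If $K'=K$, then $p$ is open in place of a plant of lower index. The flow of $i$ is lower by at least $c_p(1-\chi^{-3})$.
\item If $K'=K+1$, the flow of $i$ is lower by $c_p-\hat S_{t'}\Delta_{K'}$. This is positive because the plant of rank $K'$ is not due. It is at least $c_p(1-\chi^{-3})$ if $K'>k$. It is at least $c_p(1-\chi^{-1})$ if $K'=k$ and $S_{t'}\le\chi S_t$.
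\end{itemize}
So keeping $p$ never raises a later flow, and it saves at least $c_p(1-\chi^{-1})$ at each date in $(t,t+\nu^{-1}\log\chi]$. At date $t$ it costs at most $\hat S_t\Delta_N\le c_p\Delta_N$. For $h$ below some $h_0$ that depends only on $\chi,N,\gamma,\nu,r$, keeping $p$ is strictly better. This is a contradiction.

\medskip\noindent\emph{Step 3: the other plants.} If all plants are remote, we are done. Otherwise let $b$ be the first plant that is not remote. A plant with $c_p<c_b$ satisfies $c_p<\hat S_t\Delta_{k(b)}$, and by Step 2 its rank remains at least $k(b)$. All such plants therefore close at $t+h$ at the latest. Closing one at $t$ instead saves its owner a flow of at least $\hat S_t\Delta_{k(b)}-c_p>0$, and changes no later flow. So they all close at $t$.

The plants still undetermined have index $c_b$ and belong to a single country. Its opponents are taking their free-riding actions. By \eqref{eq:pot} and the uniqueness in Lemma~\ref{lem:one}(ii), its only best reply is to close as many of these plants as free riding prescribes. \qed

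\subsection{Extending an equilibrium backwards}

From now on $\sigma>0$.

\begin{Definition}
A vector $G\in\R^n$ is an \emph{attainable gain} at $(O,s)$ if, for each small $h$, there is an equilibrium of the game with open set $O$, defined for all initial levels $s'$, such that continuation costs are bounded uniformly in $h$ and in the history, and the initial cost vector tends to $V(O,s)-G$ as $(h,s')\to(0,s)$.
\end{Definition}

\begin{Lemma}[Closing]\label{lem:close}
Let $p\in O$ belong to $i$, and let $G$ be attainable at $(O\setminus p,s)$. Let $Y\in\R^n$ satisfy $\sum_jY_j=0$ and $\max_j|Y_j|\le\bar Y$. Put
$$G':=G+Y+V(O,s)-V(O\setminus p,s)-\pi_p\1_i .$$
Then $G'\ge G+Y-\pi_p\1_i$. If $G_j+Y_j>0$ for all $j$ and $G'_i>0$, then $G'$ is attainable at $(O,s)$.
\end{Lemma}

\begin{proof}
The inequality follows from Lemma~\ref{lem:fr}(iii). For initial levels $s'$ outside a small neighbourhood of $s$, prescribe free riding. Inside it, only $p$ closes. The countries with $Y_j<0$ then pay those with $Y_j>0$, so that net receipts are $Y$. The equilibrium attaining $G$ starts at the next date. Any other closure decision, or any shortfall in a payment, cancels the remaining prescriptions and triggers free riding. Extra payments are ignored.

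From the payment stage on, the cost of $j$ tends to $V_j(O\setminus p,s)-G_j-Y_j$. A payer who defaults has a limiting cost of at least $V_j(O\setminus p,s)$. At the closure stage, Lemma~\ref{lem:fr}(i) shows that a deviation costs $j\ne i$ at least $V^h_j(O\setminus p,s')$. It costs $i$ at least $V^h_i(O,s')$, whereas complying costs $V_i(O,s)-G_i'$ in the limit. All these comparisons are strict in the limit, so they hold for small $h$ and a small neighbourhood.
\end{proof}

\begin{Lemma}[Waiting]\label{lem:wait}
Let $G$ be attainable at $(O,y)$, and put $K:=|O|$. Assume that $c_p>y\Delta_{k(p)}$ for every $p\in O$ of rank less than $K$, and that $G_j>\alpha\Delta_Ky/(1-\alpha)$ for all $j$. Then, for $0<s\le y$, closing nothing until $S$ reaches $y$ and then attaining $G$ yields an attainable gain at $(O,s)$. All its coordinates are positive.
\end{Lemma}

\begin{proof}
Any closure before $T^h(y)$ triggers free riding, and payments before that date are ignored. Put $D(s):=\frac{\alpha}{1-\alpha}(y^{1-\alpha}s^\alpha-s)$. By Lemma~\ref{lem:one}, and because the overshoot of $y$ vanishes, the cost of complying converges uniformly on $[0,y]$ to
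$$J_j(s):=\theta_jK^\gamma D(s)+(s/y)^\alpha\big(V_j(O,y)-G_j\big).$$
Under free riding only the plant of rank $K$ can close before $S$ reaches $y$. Hence
$$V_j(O,s)\ge\theta_j(K-1)^\gamma D(s)+(s/y)^\alpha V_j(O,y).$$
It follows that
$$V_j(O,s)-J_j(s)\ge(s/y)^\alpha\Big(G_j-\frac{\alpha\Delta_Ky}{1-\alpha}\Big)>0\qquad\text{on }(0,y].$$
A deviation at level $s$ costs at least $\max(V^h_j(O,s),\pi_-)$. Since $J_j(0)=0$, the limit of this bound exceeds $J_j$ on the whole compact interval $[0,y]$. No deviation is therefore profitable for small $h$.
\end{proof}

\subsection{The final concession}

For $x\le0$ define
$$d(x):=\frac{\alpha(e^{\alpha x}-e^x)}{1-\alpha},\qquad f(x):=1-e^{\alpha x}-d(x),$$
and set $d=f=0$ on $(0,\infty)$. Suppose that the plant $p$ of highest rank closes at once, when $S$ is $e^x$ times its free-riding threshold. In the limit its owner loses $\pi_pf(x)$, and each other country $j$ gains $\theta_jc_pd(x)$. We have $f(0)=f'(0)=0$, while $f'<0$ and $f''\le\alpha$ on $(-\infty,0)$. Thus, for $x<0$,
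\begin{equation}\label{eq:df}
0<f(x)\le\alpha x^2/2,\qquad d(x)\ge\alpha|x|e^x .
\end{equation}

\begin{Lemma}\label{lem:seed}
The following holds for all $w>0$ below a bound that depends only on $\eta$ and the parameters. Let $a$ and $b$ be plants with owners $A\ne B$ and $(1+\eta)c_a\le c_b$. Then the gain
$$g_B=-\pi_bf(-6w),\qquad g_j=\theta_jc_bd(-6w)\quad(j\ne B)$$
is attainable at $\big(\{1,\dots,b\}\cup\{a\},\,e^{-6w}c_b/\Delta_b\big)$, without payments.
\end{Lemma}

\begin{proof}
Put $U:=\{1,\dots,b-1\}$, $x:=\log(S\Delta_b/c_b)$ and $\beta:=\Delta_{b+1}/\Delta_b\in(1,2^\gamma-1]$. Let
$$I:=(-32w,-w),\qquad I_1:=[-8w,-4w],\qquad I_2:=[-7w,-5w].$$
Since $\sigma>0$, we have $\zeta>1$. We take $w$ so small that
\begin{equation}\label{eq:w}
e^{-33w}>\max\big(1/\zeta,\ 1/(1+\eta),\ 1/2\big).
\end{equation}
Further conditions on $w$ appear below. None involves $b$ or the market. The period $h$ is then taken small, and all terms $o(h)$ are uniform on $I$.

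We define Markov strategies for as long as $x$ has stayed in $I$ and nothing has closed. Afterwards everybody free rides. Payments are ignored. Let
$$(Pg)(x):=e^{-rh}\E\,g(x+\nu h+\varsigma\sqrt h\,Z),$$
where $Z$ is standard normal.

\medskip\noindent\emph{Step 1: the stage game.} We measure the costs of country $j$ in units of $\theta_jc_b$. In the \emph{reference outcome}, $a$ and $b$ close at once and free riding follows on $U$. Whenever $a$ is due, free riding costs each $j\ne B$ an amount $d_h(x)$ more than the reference outcome, and costs $B$ an amount $f_h(x)$ less. Here $d_h(x):=\E\D(T^h(\omega_h))$ and $f_h(x):=1-\E e^{-rT^h(\omega_h)}-d_h(x)$, both computed from $S_0=e^x$. By Lemma~\ref{lem:one}, $d_h\to d$ and $f_h\to f$ uniformly on $\R$.

On $I$, no plant of $U\cup\{b\}$ is due. Within distance $w$ of $I$, plant $a$ is due at rank $b$ as well as at rank $b+1$. A move of size $w$ in one period has probability $o(h)$.

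Let $u$ denote the gain of $A$ over free riding, and $v$ the gain of $B$ over the reference outcome. Outside $I$ we set $u=0$ and $v=f_h$. For the moment, allow $A$ to close only $a$, and $B$ only $b$. Their gains at $x\in I$ are
$$
\begin{array}{c|cc}
& B\text{ closes} & B\text{ waits}\\\hline
A\text{ closes} & (d_h,\ 0) & (0,\ f_h)\\
A\text{ waits} & (d_h-e_A,\ -e_B) & (u^0,\ v^0)
\end{array}
\qquad u^0:=Pu-\lambda_A,\quad v^0:=Pv-\lambda_B .
$$
The one-period losses do not depend on $u$ or $v$, and satisfy
\begin{align*}
e_A&=rh(\zeta e^x-c_a/c_b)+o(h), & e_B&=rh\zeta e^x+o(h),\\
\lambda_A&=rh(\zeta\beta e^x-c_a/c_b)+o(h), & \lambda_B&=rh\big(\zeta(1+\beta)e^x-1\big)+o(h).
\end{align*}
The error terms include the effect of moves to levels where $a$ is not due. Let $\tilde u$ be the gain of a third country over free riding, with $\tilde u=0$ outside $I$. Its entries in the table are $d_h$ and $0$ in the first row, and $d_h-e_B$ and $P\tilde u-\lambda_0$ in the second, where $\lambda_0=rh\zeta\beta e^x+o(h)$. By \eqref{eq:w}, all five losses are positive. Moreover $e_A,\lambda_A,\lambda_0\le C_0h$, with $C_0:=2^\gamma r\zeta$.

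\medskip\noindent\emph{Step 2: the gain of $B$.} Given $v^0$, define on $I$
\begin{equation}\label{eq:v}
\xi_A:=\frac{(-e_B-v^0)^+}{(-e_B-v^0)^++f_h},\qquad v:=\xi_Af_h+(1-\xi_A)v^0 .
\end{equation}
Suppose that $A$ closes with probability $\xi_A$. Where $v^0\ge-e_B$, we have $\xi_A=0$ and $v=v^0$, and waiting is optimal for $B$. Where $v^0<-e_B$, we have $v=-(1-\xi_A)e_B$, and $B$ is indifferent. In both cases $-e_B\le v\le\max(v^0,0)$.

Let $\psi(x):=\alpha\,\mathrm{dist}(x,I_1)^2$. We have $\psi\ge9\alpha x^2/16$ for $x\le-32w$, and $\psi\ge9\alpha w^2$ for $x\ge-w$. By \eqref{eq:df}, $\psi\ge f_h$ outside $I$. Next, $\psi'$ is $2\alpha$-Lipschitz, $|\psi'|\le48\alpha w$ on $I$, and $\alpha\varsigma^2=2r(\zeta-1)$. Hence, on $I$,
$$P\psi-\psi\le h\big(r(2\zeta-2)+48\alpha\nu w\big)+o(h),\qquad
\lambda_B\ge hr\big(2\zeta e^{-32w}-1\big)+o(h).$$
For small $w$, this gives $P\psi-\lambda_B\le\psi$ on $I$.

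Consider the closed convex set of continuous functions $g$ on $\bar I$ with $-1\le g\le P\psi$. Given such a $g$, put $v^0=g-\lambda_B$, and define $v$ by \eqref{eq:v} on $I$ and by $f_h$ outside. Then $-1\le v\le\psi$, so $Pv$ lies in the same set. The map $g\mapsto Pv$ is continuous. Its range is equicontinuous, because $P$ has a Gaussian kernel. Schauder's theorem provides a fixed point, that is, a solution of \eqref{eq:v} with $v^0=Pv-\lambda_B$.

Fix this solution, and let $H:=\{x\in I:v^0<-e_B\}$. On $I_2$ we have $Pv\le P\psi=o(h)$. By \eqref{eq:w}, it follows that on $I_2$
$$-e_B-v^0\ge rh(\zeta\beta e^x-1)+o(h)>0 .$$
Thus $I_2\subset H$.

\medskip\noindent\emph{Step 3: the gains of the other countries.} Given $u^0>0$, define on $I$
\begin{equation}\label{eq:u}
\xi_B:=\frac{u^0}{u^0+e_A}\1_H,\qquad
u:=\begin{cases}\xi_Bd_h&\text{on }H,\\ u^0&\text{on }I\setminus H.\end{cases}
\end{equation}
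If $B$ closes with probability $\xi_B$, then $A$ is indifferent on $H$, prefers to wait on $I\setminus H$, and has gain $u$. We need a solution of \eqref{eq:u} with $u^0=Pu-\lambda_A>0$ on all of $I$.

Let $\phi$ vanish outside $I$, equal $1$ at $-6w$, and be linear on $[-32w,-6w]$ and on $[-6w,-w]$. Put $\varphi:=\Lambda w^2(\phi+\phi^2)$, where $\Lambda:=3000\,C_0/\varsigma^2$. On $I\setminus I_2$, and for small $w$,
$$\tfrac12\varsigma^2\varphi''+\nu\varphi'-r\varphi\ \ge\ \Lambda\big(\varsigma^2/676-\nu w-2rw^2\big)\ \ge\ 3C_0 .$$
Within distance $w$ of a point of $I\setminus I_2$, the function $\varphi$ is at least the quadratic polynomial that represents it near that point. On $I_2$, $P\varphi$ is bounded away from zero. Therefore
\begin{equation}\label{eq:sub}
P\varphi\ge\varphi+2C_0h\ \text{ on }I\setminus I_2,\qquad P\varphi\ge2C_0h\ \text{ on }I .
\end{equation}
Also $\varphi\le2\Lambda w^2$, whereas $d\ge\alpha w/2$ on $I$. So, for small $w$, we have $2\varphi\le d_h-e_B$ on $I$.

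Take any bounded function that vanishes outside $I$ and is at least $\varphi$, and use it to compute $u^0$. By \eqref{eq:sub}, $u^0\ge e_A$ on $I$, so $\xi_B\ge1/2$ on $H$. The new function defined by \eqref{eq:u} is then at least $d_h/2\ge\varphi$ on $H$. It is also at least $\varphi$ on $I\setminus H$, because $I_2\subset H$. This map is increasing and preserves the upper bound $\sup_Id_h$. Its iterates from $\varphi$ thus increase to a solution $u\ge\varphi$ of \eqref{eq:u}.

With $\xi_A$ and $\xi_B$ now fixed, the gain of a third country is the bounded solution on $I$ of
$$\tilde u=\xi_B\big(d_h-(1-\xi_A)e_B\big)+(1-\xi_A)(1-\xi_B)(P\tilde u-\lambda_0).$$
The right-hand side is an increasing contraction. By the same bounds, it maps $\varphi$ to a function that is at least $\varphi$. Hence $\tilde u\ge\varphi$ and $P\tilde u\ge\lambda_0$, so that
\begin{equation}\label{eq:third}
\tilde u\ge\xi_B(d_h-e_B)\quad\text{on }I .
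\end{equation}
The bounded functions $u,v,\tilde u$ solve the linear equations for the gains of this strategy profile. They are therefore its true gains.

\medskip\noindent\emph{Step 4: other deviations.} We now allow all closure decisions.

For $A$, fix the action of $B$. Closing $a$ alone gives exactly the free-riding outcome on the plants that $B$ leaves open. By Lemma~\ref{lem:fr}(i), no other nonempty closure is better.

Suppose that a third country closes a plant. We bound its cost from below by treating $a$ as closed. The remaining set is $U$ or $U\cup\{b\}$, and in either case $S$ is at most $e^{-w}$ times the lowest limiting threshold. By Lemma~\ref{lem:fr}(ii), the gain from the deviation is at most $\xi_Bd_h-f(-w)+o(1)$. By \eqref{eq:third}, it is not profitable.

Suppose that $B$ closes a nonempty set other than $\{b\}$, and fix the action of $A$. If $b$ is not in this set, exchange its closure date with that of a plant in the set. This leaves damages unchanged and does not raise the cost of $B$. If the set has one element, the foreign plants have ranks no higher than after closing $b$. Lemma~\ref{lem:fr}(i), applied at the next date, shows that closing $b$ is at least as good. If the set has two or more elements, treat $a$ as closed and apply Lemma~\ref{lem:fr}(ii) to $U$. The gain of $B$ over the reference outcome is then at most $-f(-w)+o(1)$, which is less than $-e_B\le v$.

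The profile is therefore an equilibrium.

\medskip\noindent\emph{Step 5: the limit.} On $I_2$, $u^0\ge P\varphi-\lambda_A$ is bounded away from zero, so $\xi_B\to1$ uniformly. Hence $u\to d$ and $\tilde u\to d$ on $I_2$. Also $-e_B\le v\le0$ there, so the gain $v-f_h$ of $B$ over free riding tends to $-f$. Taking $x=-6w$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $w$ as in Lemma~\ref{lem:seed} and \eqref{eq:w}, and put $\delta:=19\alpha\pi_+w^2$. We also take $w$ so small that
\begin{equation}\label{eq:w2}
e^{-6w}\ge\max_i\theta_i,\qquad 2\alpha w\,\pi_-\min_i\theta_i\ge3\delta .
\end{equation}
An integer $R\ge6$ will be chosen in Step 4. Until Step 5, the constants $C$ do not depend on $R$ or $M$.

\medskip\noindent\emph{Step 1: the reserve.} The sequence $z_k:=c_k/\Delta_k$ is decreasing. Split the first $M_0:=j_0(R+1)$ labels into $j_0$ consecutive windows $\{b,\dots,b+R\}$. Call a window \emph{flat} if $z_{b+R}\ge e^{-w}z_b$. Since $\log(z_1/z_{M_0})\le C+\gamma\log M_0$, at least half of the windows are flat once $j_0$ is large in terms of $R$.

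Recall that $s_0$ is a constant times $N^{1-\gamma}$. Choose $M>M_0$ so large that, for all $N\ge M$,
\begin{equation}\label{eq:M}
s_0\Delta_{M_0}<\pi_-/2,\qquad \#\{k\ge1:\ \pi_-/2\le s_0\Delta_k\le\pi_-\}\ge1+N/C .
\end{equation}
Take a flat window $\{b,\dots,L\}$, where $L=b+R$. By diversity there is a plant $a$ with $o(a)\ne o(b)$ and $(1+\eta)c_a\le c_b$. Flatness gives $c_L\ge e^{-w}c_b$ and $\Delta_L\le e^w\Delta_b$. In particular $a>L$. Put
$$O_k:=\{1,\dots,k\}\cup\{a\},\qquad y_0:=e^{-6w}z_b>s_0 .$$
The reserve is $O_L$.

\medskip\noindent\emph{Step 2: building a surplus.} For $b\le k\le L$, let $x_k:=\log(y_0/z_k)\in[-6w,-5w]$, and define
$$g^k_{o(k)}:=-\pi_kf(x_k),\qquad g^k_j:=\theta_jc_kd(x_k)\quad(j\ne o(k)).$$
By \eqref{eq:df} and \eqref{eq:w2},
\begin{equation}\label{eq:g}
g^k_{o(k)}>-\delta,\qquad g^k_j\ge3\delta\quad(j\ne o(k)),\qquad\text{and so}\quad\sum_jg^k_j\ge n\delta .
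\end{equation}
At $(O_k,y_0)$, plant $a$ is the only due plant. Hence, for $k>b$,
$$V(O_k,y_0)-V(O_{k-1},y_0)-\pi_k\1_{o(k)}=g^k .$$
By Lemma~\ref{lem:seed}, $G^b:=g^b$ is attainable at $(O_b,y_0)$. Suppose that $G^{k-1}$ is attainable at $(O_{k-1},y_0)$ and that its coordinates sum to at least $n(k-b)\delta$. Choose $Y$ so that the coordinates of $G^{k-1}+Y$ are equal. By Lemma~\ref{lem:close} and \eqref{eq:g}, $G^k:=G^{k-1}+Y+g^k$ is attainable at $(O_k,y_0)$. By induction we obtain an attainable gain $G^L$ at $(O_L,y_0)$ with
\begin{equation}\label{eq:GL}
G^L_j\ge(R-3)\delta\quad\text{for all }j .
\end{equation}

\medskip\noindent\emph{Step 3: the plan and its surplus.} List the plants outside the reserve as $p_1,\dots,p_{N-L-1}$, in decreasing order of their unit profits $\varpi_m:=\pi_{p_m}$. Put $Q_0:=O_L$ and, for $m\ge1$,
$$Q_m:=O_L\cup\{p_1,\dots,p_m\},\qquad y_m:=\max\big(s_0,\ \varpi_m/\Delta_{L+1+m}\big).$$
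Since $\varpi_1\le c_b\max_i\theta_i$, condition \eqref{eq:w2} gives $y_0\ge y_1\ge y_2\ge\cdots$. The \emph{plan} is the following. With open set $Q_m$ and $m\ge1$, wait until $S$ reaches $y_m$ and close $p_m$. With open set $Q_0$, wait until $S$ reaches $y_0$ and attain $G^L$. When $y_m=y_{m+1}$, the waiting phase is omitted.

We estimate the gain of the plan at $(Q_m,s)$, where $s:=y_{m+1}$, and we omit $s$ from $\Xi$ and $F$. The total cost of the plan is
\begin{equation}\label{eq:plan}
\sum_jV_j(\{1,\dots,L\},s)-(s/y_0)^\alpha\sum_jG^L_j+\Xi_{L+1}(\pi_a,y_0)+\sum_{k=1}^mF_{L+1+k}(\varpi_k).
\end{equation}
The third term is at most $C$, because $\Delta_{L+1}y_0\le C$. By (F1), $F_{L+1+k}(\varpi_k)\le F_{L+1+k}(\varpi_{k+1})+\varpi_k-\varpi_{k+1}$ for $k<m$, and $F_{L+1+m}(\varpi_m)\le\varpi_m$. So the last sum is at most $\pi_++\sum_{k\le m}F_{L+k}(\varpi_k)$.

By Lemma~\ref{lem:fr}(iii), $V(Q_m,s)\ge V(Q_m\setminus a,s)$. In $Q_m\setminus a$ the plants $1,\dots,L$ hold the first ranks. Let $q_k$ be the plant of rank $L+k$. Using (F2), we find that the total gain of the plan is at least $\Gamma_m-C$, where
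$$\Gamma_m:=(s/y_0)^\alpha(R-3)\delta+\sum_{k=1}^m\Big[\Xi_{L+k}\big(\pi_{q_k},c_{q_k}/\Delta_{L+k}\big)-F_{L+k}(\pi_{q_k})\Big].$$
Every bracket is nonnegative. We claim that
\begin{equation}\label{eq:Gamma}
\Gamma_m\ge(R+m)/C .
\end{equation}

Suppose first that $s=\varpi_{m+1}/\Delta_{L+m+2}$. Then (F3) applies to every bracket. Since $1/y_0\ge\Delta_L/C$, we get
$$\Gamma_m\ge\frac1C\sum_{k=b+1}^{L+m}(s\Delta_k)^\alpha .$$
This sum has $R+m$ terms. At least half of them have $k\ge(L+m)/2$, and for these $s\Delta_k\ge1/C$.

Otherwise $s=s_0$ and $s_0\Delta_{L+m+2}>\pi_-$. Then all but at most one of the ranks counted in \eqref{eq:M} lie in $\{L+1,\dots,L+m\}$. By (F3) each of them contributes at least $1/C$, so $\Gamma_m\ge N/C$. This proves \eqref{eq:Gamma}.

\medskip\noindent\emph{Step 4: the plan is attainable.} Whenever $y_m>s_0$, we have $\alpha\Delta_{|Q_m|}y_m/(1-\alpha)\le C_1$, for a constant $C_1$ independent of $R$ and $M$. In that case the index condition of Lemma~\ref{lem:wait} also holds at $(Q_m,y_m)$. For $m=0$ this was seen in Step 2. For $m\ge1$, every plant of $Q_m$ other than $a$ has index greater than $\varpi_m=y_m\Delta_{|Q_m|}$. If $a$ does not, then $a$ has the highest rank.

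We show by induction that the plan yields an attainable gain at $(Q_m,y_m)$ with all coordinates above $C_1$. For $m=0$ this follows from \eqref{eq:GL} if $R$ is large. Assume it for $m$. If $y_{m+1}<y_m$, Lemma~\ref{lem:wait} gives an attainable gain at $(Q_m,y_{m+1})$. If $y_{m+1}=y_m$, we already have one. By Step 3 its coordinates sum to at least $R/C-C$. Equalize them by payments, and apply Lemma~\ref{lem:close} to $p_{m+1}$. Each resulting coordinate is at least $(R/C-C)/n-\pi_+$. We fix $R$ so that this exceeds $C_1$, which completes the induction.

If $y_{N-L-1}>s_0$, apply Lemma~\ref{lem:wait} once more. We obtain an attainable gain with positive coordinates at the initial state, which proves (i). Only finitely many payment vectors were used, so any large enough cap allows them.

\medskip\noindent\emph{Step 5: efficiency.} The total cost is given by \eqref{eq:plan} with $s=s_0$ and $m=N-L-1$. Its first three terms add up to at most $C(L+1)$. Since $\varpi_k\le\pi^{(k)}$, property (F1) shows that the last term exceeds $J^*$ by at most
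$$\sum_{k=1}^{N-L-1}\big(\pi^{(k)}-\pi^{(L+1+k)}\big)\le(L+1)\pi_+ .$$
Hence $\sum_iJ_i\le J^*+CM$. Since $J^*\ge N/C$, this proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:nopay}}\label{app:nopay}

We use the same plan with $Y=0$ throughout. Indices are now $n$ times profits. So the labels and the flat windows are fixed before the owners are drawn, and we may take $q_k=p_k$, in increasing order of labels. Consider the following conditions, where $\varepsilon_0>0$ is chosen below, independently of $R$.
\begin{itemize}
\item[(a)] In some flat window, consecutive plants always have different owners. We let $\{b,\dots,L\}$ be the first such window.
\item[(b)] For all $j$ and $m\le N-L$, $\big|\#\{L<p\le L+m:o(p)=j\}-m/n\big|\le\varepsilon_0(R+m)$.
\item[(c)] The $M$ least profitable plants do not all have the same owner.
\end{itemize}
Given the window selected in (a), the later owners are still independent and uniform. By the strong law of large numbers, (b) fails with conditional probability at most $\varepsilon/3$ once $R$ is large. Each flat window is suitable with probability $(1-1/n)^R$, independently of the others. So (a) fails with probability at most $\varepsilon/3$ once $j_0$ is large. Finally, (c) fails with probability $n^{1-M}$, which is at most $\varepsilon/3$ once $M$ is large. Assume that all three conditions hold. By (c) the market is $(\eta,M)$-diverse, so plant $a$ exists.

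Payments were used only in Steps 2 and 4 above. We redo these two steps.

\medskip\noindent\emph{Step 2 without payments.} Put $B:=o(b)$. Tossing a fair public coin between Lemma~\ref{lem:seed} and free riding attains $g^b/2$ at $(O_b,y_0)$. For $b<k\le L$, let
$$G^k:=g^b/2+g^{b+1}+\dots+g^k .$$
By (a), no coordinate has two consecutive negative terms in this sum. By \eqref{eq:g}, all coordinates of $G^k$ are therefore positive, and \eqref{eq:GL} holds.

For $k>b+1$, Lemma~\ref{lem:close} leads from $G^{k-1}$ to $G^k$. For $k=b+1$, the only hypothesis that fails is the positivity of $g^b_B/2$. Since there is no payment, this hypothesis serves only to deter $B$ from closing plants at the date when plant $b+1$ closes. All plants of $B$ in $O_{b+1}$ have labels at most $b$. Treat $a$ as closed, and exchange closure dates as in Step 4 of Lemma~\ref{lem:seed}. Lemma~\ref{lem:fr}(i) then shows that such a deviation costs $B$ at least $\pi_b+V^h_B(\{1,\dots,b-1\},s')$. Its limiting gain over $V_B(O_b,y_0)$ is thus at most $g^b_B$, which is strictly less than $g^b_B/2$. So $B$ complies, and $G^L$ is attainable.

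\medskip\noindent\emph{Step 4 without payments.} We repeat the comparison of Step 3 for a single country $j$, at $(Q_m,y_{m+1})$. Let $D_k$ be the expected discounted closure cost of $p_k$ under the plan, minus the same quantity under free riding from $Q_m\setminus a$. Damages are shared equally, so the gain of $j$ is at least
$$\frac{\Gamma_m}{n}-C-\sum_{k=1}^m\Big(\1_{\{o(p_k)=j\}}-\frac1n\Big)D_k .$$
Each of the two closure costs in $D_k$ is the product of $\varpi_k$ and a discount factor, and both factors are monotone in $k$. Hence $(D_k)$ is bounded by $C$ and has total variation at most $C$. By summation by parts and (b), the last sum is at most $C\varepsilon_0(R+m)+C$, where the constant accounts for the omission of $a$.

By \eqref{eq:Gamma}, a small enough $\varepsilon_0$ leaves every country a gain of at least $R/C-C$. The induction of Step 4 therefore goes through with $Y=0$. Step 5 is unchanged. \qed

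\end{document}
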